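# Roots of the penalized likelihood equation and a second effective dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher expansion of a quadratically penalized MLE is usually derived from the likelihood equation, and its error is expressed through the effective dimension $p_G=\sum_j\lambda_j$, where $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of the sandwich matrix. We ask whether the other roots of this equation share the expansion. The log-likelihood is smooth but need not be concave, its gradient and Hessian have pointwise exponential moments, and the parameter dimension is finite but arbitrary.

If $p_G/n$ is small, all roots in a non-shrinking vicinity of the target obey the expansion with an error of order $p_G^*/\sqrt n$, where $p_G^*=\sum_j\lambda_j(1+\sqrt{j/n})$. Local maxima in correctly specified i.i.d. models attain this order for every spectrum with $\lambda_1>1/2$, $p_G$ large and $p_G^*/n$ small. Under an identifiability condition, the maximizer over a bounded set has the smaller error $p_G/\sqrt n$. For a Sobolev penalty, smoothness $\beta>1/2$ therefore suffices for the maximizer, while dimension-free control of the local maxima holds exactly for $\beta>3/4$. If the moments of the Hessian may exceed the sub-exponential growth by any unbounded factor, the maximizer itself can be inconsistent with $p_G=2$.

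*AMS Subject Classification:* Primary 62F10. Secondary 62F12, 60G60.

## 1 Introduction

Likelihood theory has two classical starting points. Cramér (1946) studied a suitable *root* of the likelihood equation, and Wald (1949) studied the *maximizer* of the likelihood. The two can differ globally; see Kraft and Le Cam (1956). In a regular model of fixed dimension, however, a small neighborhood of the truth contains only one root with probability tending to one. This paper asks how much of this local agreement survives when the dimension is restrained only by a penalty.

The question comes from Spokoiny (2017), where finite sample Fisher and Wilks expansions for the penalized MLE are stated in terms of an *effective dimension* $p_G$. The proof there linearizes the gradient uniformly on a local ellipsoid and then inserts the likelihood equation. It thus treats all roots in the ellipsoid alike.

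For sub-exponential scores and Hessians, the uniform bound involves $\sum_j\sqrt{\lambda_j}$ rather than $p_G=\sum_j\lambda_j$. This is remarked in Section B.4 of that paper (arXiv numbering). A later step in the same section bounds the first sum by a multiple of the second for regularly decaying spectra, and the i.i.d. results are stated through $p_G$ alone. That step fails for Sobolev penalties of smoothness $1/2<\beta\le1$. Generic chaining with mixed tails (Talagrand, 2014; Dirksen, 2015) leads instead to the $\gamma_1$ functional of the ellipsoid. It is at least of order $\max_j j\sqrt{\lambda_j}$, and so it is still not controlled by $p_G$. We show that the stated rates are correct for the maximizer and false for general roots, and we find the exact rate for the roots.

Later results in terms of the effective dimension use additional structure. Marteau-Ferey et al. (2019) treat convex self-concordant losses. Spokoiny (2026) assumes a linear stochastic component and a convex expected loss.

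For general non-convex losses with sub-exponential Hessians, Mei, Bai and Montanari (2018) and Xu and Zeevi (2020) control stationary points when the sample size exceeds the full dimension. Foster, Sekhari and Sridharan (2018) give dimension-free gradient bounds for losses of generalized linear type. Montanari and Saeed (2026) count local minima in a proportional regime, and Wang, Díaz and Jiang (2026) exhibit spurious minima caused by non-smoothness. To our knowledge, none of these works separates roots from maximizers by the spectrum of the penalty.

We now fix the notation. Let $L(\theta)$ be a (quasi) log-likelihood with parameter set $\Theta\subset\mathbb R^p$. The dimension $p$ is finite, and no constant below depends on it. For a symmetric matrix $G$, put
$$
L_G(\theta)=L(\theta)-\|G\theta\|^2/2,\qquad L_G(\theta,\theta')=L_G(\theta)-L_G(\theta').
$$
The penalized MLE $\tilde\theta_G$ is any maximizer of $L_G$ over $\Theta$, and its target $\theta_G^*$ maximizes $\mathbb E L_G$. With $\zeta=L-\mathbb EL$ and $\mathbb F(\theta)=-\nabla^2\mathbb EL(\theta)$, define
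$$
D_G^2=\mathbb F(\theta_G^*)+G^2,\qquad \xi_G=D_G^{-1}\nabla\zeta(\theta_G^*),\qquad \Theta_G(r)=\{\theta:\|D_G(\theta-\theta_G^*)\|\le r\}.
$$
The *Fisher remainder* of a point $\theta$ is $\|D_G(\theta-\theta_G^*)-\xi_G\|$. A *root* is a solution of $\nabla L_G(\theta)=0$.

The two upper bounds rest on different mechanisms. For the roots, the equation itself confines the solutions to a set much smaller than the local ellipsoid. For the maximizer, we chain tangent planes of the stochastic component instead of its values. Each link is then of second order, which compensates for the exponential tails.

Section 2 states and proves the upper bounds. Section 3 shows by i.i.d. examples that they are sharp and that the moment condition on the Hessian cannot be relaxed. Appendix A contains the chaining argument.

## 2 Expansions for the roots and for the maximizer

### 2.1 Two effective dimensions

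Let $V^2$ be the positive definite matrix which normalizes the score in the conditions below. Usually it is the covariance of $\nabla L(\theta_G^*)$. Denote by $\lambda_1\ge\dots\ge\lambda_p$ the eigenvalues of $B_G=D_G^{-1}V^2D_G^{-1}$, and by $n$ the sample size. Set
$$
p_G=\sum_j\lambda_j,\qquad \tau_G=\sum_j\sqrt j\,\lambda_j,\qquad p_G^*=p_G+\frac{\tau_G}{\sqrt n}.
$$
If $p\le n$, then $p_G^*\le2p_G$. The two dimensions can differ in order only through the eigenvalues beyond the $n$th.

In the next two examples $V^2=\mathbb F(\theta_G^*)=nI_p$ and $G=\operatorname{diag}(g_j)$, so that $\lambda_j=n/(n+g_j^2)$.

**Block penalization.** Leave $p_0\le n$ coordinates free and give $p_1\ge p_0$ further coordinates the weight $g$. With $\lambda=n/(n+g^2)$,
$$
p_G=p_0+p_1\lambda,\qquad p_G^*\asymp p_G+p_1\lambda\sqrt{p_1/n}.
$$
A long block can be negligible in $p_G$ and dominate $p_G^*$.

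**Sobolev penalization.** Let $g_j^2=n(j/p_e)^{2\beta}$ with $\beta>1/2$, $p_e\ge2$ and $p\ge2p_e$. Up to constants depending on $\beta$,
$$
p_G\asymp p_e,\qquad
\tau_G\asymp\begin{cases}p_e^{3/2},&\beta>3/4,\\ p_e^{3/2}\log(p/p_e),&\beta=3/4,\\ p_e^{2\beta}p^{3/2-2\beta},&\beta<3/4.\end{cases}\tag{2.1}
$$

### 2.2 Conditions

Fix $n\ge1$, $\nu\ge1$ and $\varrho\in[1/\nu,\nu]$. We assume throughout that $D_G^2$ is positive definite, that $\Theta$ is closed, and that
$$
\Theta_G(\sqrt n/\nu)\subseteq\Theta\subseteq\{\theta:\|V(\theta-\theta_G^*)\|\le\varrho\sqrt n\}.
$$
Both $L$ and $\mathbb EL$ are twice continuously differentiable on $\Theta^+=\{\theta:\|V(\theta-\theta_G^*)\|<2\varrho\sqrt n\}$. For an i.i.d. sample $V^2$ is proportional to $n$, so $\Theta^+$ is a ball of fixed radius.

The stochastic conditions refer to the inequality
$$
\log\mathbb E e^{sX}\le\nu^2s^2/2,\qquad |s|\le\sqrt n/\nu.\tag{2.2}
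$$

**$(E_0)$** For each $\gamma\ne0$, (2.2) holds with $X=\gamma^\top\nabla\zeta(\theta_G^*)/\|V\gamma\|$.

**$(E_2)$** For each $\theta\in\Theta^+$ and $\gamma_1,\gamma_2\ne0$, (2.2) holds with
$$
X=\sqrt n\,\frac{\gamma_1^\top\nabla^2\zeta(\theta)\gamma_2}{\|V\gamma_1\|\,\|V\gamma_2\|}.
$$

**$(\mathcal I)$** $V^2\le D_G^2$.

**$(\mathcal L_0)$** For $\theta\in\Theta_G(\sqrt n/\nu)$ and all $\gamma$,
$$
|\gamma^\top\{\mathbb F(\theta)-\mathbb F(\theta_G^*)\}\gamma|\le\nu n^{-1/2}\|D_G(\theta-\theta_G^*)\|\,\|V\gamma\|^2.
$$

**$(\mathcal L)$** For $\theta\in\Theta$, $\ \mathbb EL_G(\theta,\theta_G^*)\le-\|D_G(\theta-\theta_G^*)\|^2/\nu$.

These conditions follow Spokoiny (2017), with the scaling of the i.i.d. case and one normalizing matrix. They require neither independence nor a correct model. A constant factor in $(\mathcal I)$ can be absorbed by rescaling $V$ and enlarging $\nu$.

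In this section $C$ denotes constants depending only on $\nu$. The next two theorems use small constants $\eta,c_0>0$ which also depend only on $\nu$.

### 2.3 Fisher and Wilks expansions

The first result covers local maxima and saddle points alike.

**Theorem 2.1.** *Suppose $(E_0)$, $(E_2)$, $(\mathcal I)$ and $(\mathcal L_0)$. Let $x\ge1$ and $p_G+x\le c_0n$. With probability at least $1-e^{-x}$, every root $\theta\in\Theta_G(\eta\sqrt n)$ satisfies*
$$
\|D_G(\theta-\theta_G^*)-\xi_G\|\le C\,\frac{p_G^*+x}{\sqrt n}.
$$

For the maximizer the term $\tau_G$ disappears.

**Theorem 2.2.** *Suppose in addition $(\mathcal L)$. With probability at least $1-e^{-x}$, every maximizer $\tilde\theta_G$ satisfies*
$$
\begin{aligned}
\|D_G(\tilde\theta_G-\theta_G^*)-\xi_G\|&\le C(p_G+x)/\sqrt n,\\
\Big|\sqrt{2L_G(\tilde\theta_G,\theta_G^*)}-\|\xi_G\|\Big|&\le C(p_G+x)/\sqrt n,\\
\big|2L_G(\tilde\theta_G,\theta_G^*)-\|\xi_G\|^2\big|&\le C(p_G+x)^{3/2}/\sqrt n.
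\end{aligned}
$$

**Remark 2.1.** The rates in Theorem 2.2 are those stated in Spokoiny (2017) for i.i.d. samples. The point here is that they hold for every spectrum, and a uniform linearization of the gradient cannot show this. Indeed, at a root the linearization error equals the Fisher remainder. Theorem 3.1(a) with $\delta=1$ gives a root in $\Theta_G(\|\xi_G\|+6)$ whose remainder is at least one, with $p_G^2/n$ as small as we please.

### 2.4 Proofs of the expansions

Write $|X|_q=(\mathbb E|X|^q)^{1/q}$ and
$$
m(q)=\sqrt{q/n}+q/n.
$$
By the Chernoff bound, (2.2) implies $|X|_q\le C\sqrt n\,m(q)$ for $q\ge1$.

Let $B_G=O\Lambda O^\top$ with $O$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_j)$, and put $A=\Lambda^{1/2}$. By $(\mathcal I)$, $\lambda_1\le1$. We use the variables
$$
u=O^\top D_G(\theta-\theta_G^*),\qquad v=Au.
$$
Then $\theta=\theta_G^*+Mv$ with $M=D_G^{-1}OA^{-1}$, and $\|VMa\|=\|a\|$ for all $a$. Put $Z=M^\top\nabla\zeta(\theta_G^*)$ and $\xi=AZ=O^\top\xi_G$, and define
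$$
f(v)=\zeta(\theta)-\zeta(\theta_G^*)-Z^\top v,\qquad h(v)=\mathbb EL_G(\theta,\theta_G^*)+\|u\|^2/2.
$$
The Fisher remainder is $\|u-\xi\|$, and
$$
L_G(\theta,\theta_G^*)=\|\xi\|^2/2-\|u-\xi\|^2/2+f(Au)+h(Au).\tag{2.3}
$$
Both $f$ and $h$ vanish at zero together with their gradients. By $(E_2)$, $f$ satisfies condition (A.1) of the Appendix. By $(E_0)$, $|a^\top Z|_q\le C\sqrt q\,\|a\|$ for $1\le q\le n$. By $(\mathcal L_0)$,
$$
\|\nabla h(Au)\|\le\nu\|u\|^2/\sqrt n,\qquad \|u\|\le\sqrt n/\nu.\tag{2.4}
$$

Let $r_0^2=\lceil p_G+x\rceil\ge2$ and $r_j=2^jr_0$. We first choose $\eta\le1/(2\nu)$ and then $c_0$; the constants $C$ do not depend on either. In particular, $r_0\le\eta\sqrt n$.

For each $j$ with $r_j\le2\eta\sqrt n$, apply Theorem A.1 and (A.8) with $r=r_j$ and $d=r_j^2$. We work on the intersection of these events, on which $\|\xi\|\le Cr_0$. The proof of Theorem 2.2 uses one more sequence of events. The total exceptional probability is at most
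$$
3\sum_{j\ge0}e^{-2r_j^2}\le e^{-r_0^2}\le e^{-x}.
$$

Finally, either $\|u\|\le2\|\xi\|$ or $\|u\|\le2\|u-\xi\|$. Hence
$$
\|u\|^2\le Cr_0^2+2\eta\sqrt n\,\|u-\xi\|\qquad\text{if }\|u\|\le\eta\sqrt n.\tag{2.5}
$$

*Proof of Theorem 2.1.* Consider a root with $\|u\|\le\eta\sqrt n$. Take the smallest $j$ with $r_j\ge\|u\|$ and put $d=r_j^2$. Then $d\le\max(r_0^2,4\|u\|^2)\le4\eta^2n$. Let $S$ and $Q$ be the norm and the number attached to this $d$ in the Appendix.

Differentiating (2.3) gives
$$
u-\xi=A\nabla f(v)+A\nabla h(v),\qquad v=\Lambda Z+\Lambda\nabla f(v)+\Lambda\nabla h(v).\tag{2.6}
$$
By (A.2) and (2.4),
$$
S(\Lambda\nabla h(v))\le5d\,\|\nabla h(v)\|\le Cd^2/\sqrt n\le CQ.
$$
Apply $S$ to the second identity in (2.6) and use (A.6) and (A.8). This gives
$$
S(v)\le CQ+C(d/n)S(v).
$$
Since $d/n\le4\eta^2$, a small $\eta$ yields $S(v)\le CQ\le C(d^{3/2}+\tau_G)$.

The first identity in (2.6), together with (A.5) and (2.4), now implies
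$$
\|u-\xi\|\le C\Big(\frac d{\sqrt n}+\frac{\tau_G}n\Big)\le C\Big(\frac{r_0^2+\|u\|^2}{\sqrt n}+\frac{\tau_G}n\Big).
$$
Insert (2.5) and absorb the term $C\eta\|u-\xi\|$ in the left-hand side. ∎

*Proof of Theorem 2.2.* We first localize the maximizer. For $i\ge1$ put $R_i=2^i\eta\sqrt n$, and consider the points of $\Theta$ with $R_i/2<\|u\|\le R_i$. They satisfy $\|v\|\le\varrho\sqrt n$, so they lie in the ellipsoid
$$
\|\Lambda_i^{-1/2}v\|^2\le2\varrho^2n,\qquad \Lambda_i=(I+\varrho^2nR_i^{-2}\Lambda^{-1})^{-1}.
$$
This ellipsoid corresponds to a subset of $\Theta^+$. Moreover $\Lambda_i\le I$, and $\operatorname{tr}\Lambda_i\le4^ip_G\le r_i^2$ because $\eta\le\varrho$.

Apply (A.3) with $\Lambda_i$ and $d=r_i^2$. Outside an event of probability $e^{-2r_i^2}$, all these points satisfy
$$
|f(v)|\le Cn\,m(r_i^2)\le C4^ir_0\sqrt n.
$$
The term $|\xi^\top u|$ has the same bound. By $(\mathcal L)$,
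$$
L_G(\theta,\theta_G^*)\le-4^{i-1}\eta^2n/\nu+C4^ir_0\sqrt n,
$$
which is negative if $c_0$ is small. Hence the maximizer $\tilde u$ satisfies $\|\tilde u\|\le\eta\sqrt n$. For small $c_0$ we also have $\|\xi\|\le\eta\sqrt n$, so $u=\xi$ corresponds to a point of $\Theta$.

Take the smallest $j$ with $r_j\ge\max(\|\tilde u\|,\|\xi\|)$ and put $\diamondsuit=r_j^2/\sqrt n$. By (A.4) and (2.4),
$$
|(f+h)(Au)-(f+h)(Au')|\le C\diamondsuit\,(\|u-u'\|+\diamondsuit),\qquad \|u\|,\|u'\|\le r_j.\tag{2.7}
$$
Comparing (2.3) at $\tilde u$ and at $\xi$ gives $\|\tilde u-\xi\|^2\le C\diamondsuit(\|\tilde u-\xi\|+\diamondsuit)$. Therefore
$$
\|\tilde u-\xi\|\le C\diamondsuit\le C(r_0^2+\|\tilde u\|^2)/\sqrt n.
$$
Now (2.5) proves the Fisher expansion. It follows that $r_j\le Cr_0$ and $\diamondsuit\le Cr_0^2/\sqrt n$.

Next use (2.3) and (2.7) with $u=\tilde u$ and $u'=0$:
$$
\big|2L_G(\tilde\theta_G,\theta_G^*)-\|\xi\|^2\big|\le C\diamondsuit(\|\xi\|+\diamondsuit).
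$$
This gives the third assertion. For the second, take $a^2=2L_G(\tilde\theta_G,\theta_G^*)$ and $b=\|\xi\|$. Use $|a-b|\le|a^2-b^2|/b$ if $b\ge\diamondsuit$, and $|a-b|\le|a^2-b^2|^{1/2}$ otherwise. ∎

## 3 Examples

### 3.1 The i.i.d. case

Let $L(\theta)=\sum_{i=1}^n\ell(Y_i,\theta)$ for an i.i.d. sample, let $\zeta_1(\theta)=\ell(Y_1,\theta)-\mathbb E\ell(Y_1,\theta)$, and take $V^2=nI_p$. A centered variable with $|X|_q\le Kq$ for all $q\ge1$ satisfies $\log\mathbb Ee^{sX}\le\nu^2s^2/2$ for $|s|\le1/\nu$, where $\nu$ is a multiple of $K$. By independence, $(E_2)$ holds if $\nabla^2\zeta_1(\theta)$ is centered and
$$
|\gamma_1^\top\nabla^2\zeta_1(\theta)\gamma_2|_q\le Kq,\qquad q\ge1,\quad\|\gamma_1\|=\|\gamma_2\|=1.\tag{3.1}
$$
By polarization it is enough to check this for $\gamma_1=\gamma_2$.

Fix an integer $n$ and $G=\operatorname{diag}(g_j)$ with $0\le g_1\le\dots\le g_p$. We call a model *regular* if it has the following properties.

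* The sample is drawn from the member $P_0$ of a family $(P_\theta)_{\theta\in\mathbb R^p}$ with smooth positive densities, and $L$ is the true log-likelihood.
* The score $\nabla\ell(Y_1,0)$ is standard normal, and $\mathbb F(0)=nI_p$.
* All conditions of Section 2.2 hold with $\theta_G^*=0$, $V^2=nI_p$, $\varrho=1$, the unit ball as $\Theta$, and a sufficiently large absolute constant $\nu$.

In a regular model $\lambda_j=n/(n+g_j^2)$, so every spectrum in $(0,1]$ can occur. In this section $c$, $C$ and $\eta$ are absolute constants.

### 3.2 Sharpness of the results

**Theorem 3.1.** *Let $\lambda_1>1/2$.*

*(a) Suppose that $p_G/\sqrt n\le\delta\le\min(\sqrt n,\,c\,\tau_G/n)$. There is a regular model, with $\mathbb EL$ strongly concave on $\mathbb R^p$, in which the following holds with probability at least $1-e^{-n}$. The function $L_G$ has a local maximum $\theta^\circ\in\mathbb R^p$ with*
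$$
\delta\le(D_G\theta^\circ-\xi_G)_1\le\|D_G\theta^\circ-\xi_G\|\le6\delta.
$$

*(b) Suppose that $C\le p_G\le cn$. There is a regular model in which, with probability at least $1/2$, we have $\tilde\theta_G\in\Theta_G(\eta\sqrt n)$ and $\|D_G\tilde\theta_G-\xi_G\|\ge p_G/(4\sqrt n)$.*

Part (b) matches the Fisher expansion of Theorem 2.2. The two parts together match Theorem 2.1.

**Corollary 3.2.** *Let $\lambda_1>1/2$, $p_G\ge C$ and $p_G^*\le cn$. In some regular model, with probability at least $1/2$, the set $\Theta_G(\eta\sqrt n)$ contains a local maximum whose Fisher remainder is at least $c\,p_G^*/\sqrt n$.*

*Proof.* Let $c_1$ be the constant in part (a). If $c_1\tau_G/n<p_G/\sqrt n$, use part (b). Otherwise use part (a) with $\delta=c_1\tau_G/n$. With probability at least $7/8$ we have $\|\xi_G\|^2\le8p_G$. Then $\|D_G\theta^\circ\|\le\sqrt{8p_G}+6\delta\le\eta\sqrt n$ if $p_G^*/n$ is small. ∎

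**Corollary 3.3.** *Consider the Sobolev penalty of Section 2.1 with $\beta>1/2$ and $p_e\le c(\beta)n$.*

*If $\beta>3/4$, the bound of Theorem 2.1 for regular models is at most $C(\beta)(p_e+x)/\sqrt n$, uniformly in $p$.*

*If $\beta\le3/4$ and $p$ is large enough, then in some regular model, with probability at least $1-2e^{-cn}$, there is a local maximum $\theta^\circ\in\Theta_G(\eta\sqrt n)$ with $\theta_1^\circ\ge\eta/20$.*

*Proof.* The first claim follows from (2.1). For $\beta\le3/4$, (2.1) shows that $\tau_G\to\infty$ as $p\to\infty$, so part (a) applies with $\delta=\eta\sqrt n/7$. By Gaussian concentration, $\|\xi_G\|\le\delta/2$ with probability at least $1-e^{-cn}$. On this event $\|D_G\theta^\circ\|\le7\delta$ and $\theta_1^\circ\ge\sqrt{\lambda_1/n}\,\delta/2\ge\eta/20$. ∎

The next result shows that the linear growth in (3.1) is the exact limit for a theory based on $p_G$.

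**Theorem 3.4.** *Let $\omega:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. For every $n$ there are $p$, a matrix $G$ with $p_G=2$, and a model which meets all requirements for regularity other than $(E_2)$, such that*
$$
|\gamma_1^\top\nabla^2\zeta_1(\theta)\gamma_2|_q\le Cq\,\omega(q)
$$
*for all $q\ge1$, all $\theta$ and all unit $\gamma_1,\gamma_2$. In this model, with probability at least $1-3e^{-n/8}$, the first coordinate of every maximizer $\tilde\theta_G$ exceeds $1/4$.*

**Remark 3.1.** The models are built for the given $n$ and $G$. They determine what the conditions of Section 2.2 imply. We do not claim that any standard model has such local maxima.

### 3.3 Perturbed Gaussian models

The construction uses a simple fact. In a block of $N\gg n$ coordinates, a typical observation has a projection of order $\sqrt{N/n}$ on the direction of the sample mean. On a fixed direction, such a projection has probability $e^{-cN/n}$. A term triggered by this event is hardly restricted by pointwise moment conditions, yet it is active near the estimator.

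Let $\lambda_1>1/2$. For $k\ge0$ put
$$
J_k=\{j:2^{-k-1}<\lambda_j\le2^{-k}\},\qquad N_k=|J_k|,\qquad b_k=N_k/n,\qquad\rho_k=2^{-k}\sqrt{b_k}.
$$
Note that $1\in J_0$. Write $\theta_{[k]}$ for the restriction of $\theta$ to $J_k$.

Let $\mathcal K$ be a set of indices $k\ge1$ with $\rho_k\le1$ and $b_k\ge b_*$, where $b_*$ is a large absolute constant. We require that each interval $[2^i,2^{i+1})$ contain $b_k$ for at most one $k\in\mathcal K$. For $k\in\mathcal K$ let $s_k$ be smooth functions on $\mathbb R$ such that, for some $H\ge1$,
$$
|s_k|\le5,\qquad|s_k^{(j)}|\le CHb_k\rho_k^{2-j},\quad j=0,\dots,3.\tag{3.2}
$$

Fix two smooth functions. The first, $\psi$, is odd, satisfies $|\psi|\le1$, vanishes on $[-1/8,1/8]$ and equals one on $[1/4,\infty)$. The second, $\chi$, takes values in $[0,1]$, equals one on $[1/4,2]$ and vanishes outside $[1/8,4]$. Define
$$
a_k(\theta)=s_k(\theta_1)\,\chi\Big(\frac{\|\theta_{[k]}\|}{\rho_k}\Big),\qquad
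\varphi_k(y,\theta)=a_k(\theta)\,\psi\Big(\frac{y_{[k]}^\top\theta_{[k]}}{\sqrt{b_k}\,\|\theta_{[k]}\|}\Big),
$$
with $\varphi_k=0$ when $\theta_{[k]}=0$. For $W\sim\mathcal N(0,1)$, put
$$
F_k(a,z)=\log\mathbb E\exp\{a\,\psi((W+z)/\sqrt{b_k})\},\qquad\kappa_k(\theta)=F_k(a_k(\theta),\|\theta_{[k]}\|).
$$
Let $\phi$ be the standard normal density on $\mathbb R^p$. Since the blocks are disjoint,
$$
p_\theta(y)=\phi(y-\theta)\exp\sum_{k\in\mathcal K}\{\varphi_k(y,\theta)-\kappa_k(\theta)\}
$$
is a probability density. It equals $\phi(y-\theta)$ for $\theta$ near zero. The observations are drawn from $p_0=\phi$.

Each $\varphi_k$ is odd in $y$. Up to terms free of $\theta$, we therefore have
$$
\zeta_1(\theta)=\theta^\top Y_1+\sum_k\varphi_k(Y_1,\theta),\qquad\mathbb E\ell(Y_1,\theta)=-\|\theta\|^2/2-\sum_k\kappa_k(\theta),
$$
and the derivatives of $\zeta_1$ are centered.

Put $\hat\theta=\Lambda\bar Y=D_G^{-1}\xi_G$ and $\|\theta\|_\Lambda^2=\sum_j\theta_j^2/\lambda_j=\|D_G\theta\|^2/n$. Then
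$$
n^{-1}L_G(\theta,0)=\tfrac12\|\hat\theta\|_\Lambda^2-\tfrac12\|\theta-\hat\theta\|_\Lambda^2+U(\theta),\tag{3.3}
$$
where
$$
U(\theta)=\sum_k\Big\{\frac1n\sum_i\varphi_k(Y_i,\theta)-\kappa_k(\theta)\Big\},\qquad|U(\theta)|\le2\sum_k|s_k(\theta_1)|.
$$

**Lemma 3.5.** *Under (3.2) the following statements hold.*

*(i) For all $\theta$ and $j=2,3$, $\ \|\nabla^j\kappa_k(\theta)\|_{\rm op}\le C(Hb_k)^4e^{-cb_k}$.*

*(ii) For all $\theta$, all unit $\gamma$ and $q\ge1$,*
$$
|\gamma^\top\nabla^2\varphi_k(Y_1,\theta)\gamma|_q\le CH\,(b_k+q\|\gamma_{[k]}\|^2)\,e^{-cb_k/q}.
$$

*(iii) With probability at least $1-e^{-n}$, there are smooth functions $w_k\ge1/2$ such that*
$$
U(t,\hat\theta_2,\dots,\hat\theta_p)=\sum_ks_k(t)w_k(t),\qquad t\in\mathbb R.
$$

*Proof.* We drop the index $k$ where possible. In (i) and (ii) it suffices to consider $\rho/8\le\|\theta_{[k]}\|\le4\rho$. There, by the Leibniz rule, $\|\nabla^ja\|_{\rm op}\le CHb\rho^{2-j}$ for $j\le3$.

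(i) Let $|a|\le5$ and $0\le z\le4$. The function $\exp\{a\psi((W+z)/\sqrt b)\}-1$ and its derivatives in $(a,z)$ up to order four are bounded. They vanish unless $|W+z|\ge\sqrt b/8$. Since $e^F\ge e^{-5}$, the derivatives of $F$ of orders one to four are at most $Ce^{-cb}$ in absolute value.

As $F(0,z)=0$, we can write $F=a\tilde F$ with $\tilde F(a,z)=\int_0^1\partial_aF(sa,z)\,ds$. The function $\tilde F$ and its derivatives up to order three are bounded by $Ce^{-cb}$. Moreover $\tilde F(0,0)=\mathbb E\psi(W/\sqrt b)=0$.

For $0\le j\le3$, the $j$th derivative of $\theta\mapsto(a(\theta),\|\theta_{[k]}\|)$ has norm at most $CHb\rho^{1-j}$. Hence the $j$th derivative of $\tilde F(a(\theta),\|\theta_{[k]}\|)$ has norm at most $C(Hb)^3e^{-cb}\rho^{1-j}$. For $j=0$ this uses $\tilde F(0,0)=0$, and for $j\ge1$ it uses the chain rule and $\rho\le1$. The Leibniz rule now gives $\|\nabla^j\kappa\|_{\rm op}\le C(Hb)^4e^{-cb}\rho^{3-j}$.

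(ii) The variable $X=Y_{1,[k]}^\top\theta_{[k]}/\|\theta_{[k]}\|$ is standard normal. Its rescaled directional derivatives $W_1=\rho\,\partial_\gamma X$ and $W_2=\rho^2\partial_\gamma^2X$ are centered normal with variances at most $C\|\gamma_{[k]}\|^2$. We have
$$
\partial_\gamma^2\varphi=\psi\,\partial_\gamma^2a+\frac{2\psi'\,\partial_\gamma a\;W_1}{\rho\sqrt b}+\frac{a\,\psi''\,W_1^2}{\rho^2b}+\frac{a\,\psi'\,W_2}{\rho^2\sqrt b},
$$
where $\psi$ and its derivatives are evaluated at $X/\sqrt b$. Thus
$$
|\partial_\gamma^2\varphi|\le CH(b+W_1^2+W_2^2)\,\mathbf 1\{|X|\ge\sqrt b/8\}.
$$
The Cauchy–Schwarz inequality gives the claim.

(iii) Let $e_k=\hat\theta_{[k]}/\|\hat\theta_{[k]}\|$ and $X_{ik}=(Y_i-\bar Y)_{[k]}^\top e_k$. We have $n\|\bar Y_{[k]}\|^2\sim\chi^2_{N_k}$. The residuals are independent of $\bar Y$, so $\sum_iX_{ik}^2\sim\chi^2_{n-1}$. For large $b_*$, outside an event of probability at most $\sum_k3e^{-cnb_k}\le e^{-n}$, all $k\in\mathcal K$ satisfy
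$$
\tfrac34\sqrt{b_k}\le\|\bar Y_{[k]}\|\le2\sqrt{b_k},\qquad\sum_iX_{ik}^2\le nb_k/512.
$$
The eigenvalues in $J_k$ lie in $(2^{-k-1},2^{-k}]$. Hence
$$
\|\hat\theta_{[k]}\|/\rho_k\in[3/8,2],\qquad\bar Y_{[k]}^\top e_k\ge\tfrac12\|\bar Y_{[k]}\|\ge\tfrac38\sqrt{b_k}.
$$
At most $n/8$ of the $|X_{ik}|$ exceed $\sqrt{b_k}/8$. So the average $\bar\psi_k$ of the numbers $\psi(Y_{i,[k]}^\top e_k/\sqrt{b_k})$ is at least $3/4$. The claimed identity holds with
$$
w_k(t)=\bar\psi_k-\tilde F_k(s_k(t),\|\hat\theta_{[k]}\|),
$$
and $|\tilde F_k|\le1/4$ for large $b_*$. ∎

Suppose that the bounds in (i) add up to at most $1/2$. Then $\mathbb F(\theta)/n$ equals $I_p$ at zero, is $1/2$-Lipschitz, and is everywhere at least $I_p/2$. Therefore $\theta_G^*=0$, and $(E_0)$, $(\mathcal I)$, $(\mathcal L_0)$ and $(\mathcal L)$ hold with $\nu=4$.

For $H=1$ this supposition is true when $b_*$ is large. The dyadic separation of the $b_k$ also gives $\sum_kb_ke^{-cb_k/q}\le Cq$, so (ii) implies (3.1). Thus *the model is regular whenever $H=1$*.

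### 3.4 Proofs of the lower bounds

*Proof of Theorem 3.1(a).* Put $\Delta=\delta/\sqrt n$, so that $p_G/n\le\Delta\le\min(1,c\,\tau_Gn^{-3/2})$.

We first choose $\mathcal K$. By the Minkowski inequality in $\ell_{3/2}$,
$$
\tau_G\le\sum_k2^{-k}(N_0+\dots+N_k)^{3/2}\le\Big(\sum_{i\ge0}2^{-2i/3}\Big)^{3/2}\sum_k2^{-k}N_k^{3/2}.
$$
Since $\sum_k2^{-k}N_k\le2p_G$, the terms with $b_k<b_*$ contribute at most $2\sqrt{b_*n}\,p_G$ to the last sum. The term $k=0$ is among them, because $N_0\le2p_G\le2n$.

Group the other indices by the dyadic interval containing $b_k$, and keep the smallest $k$ of each group. This reduces their total contribution by a factor of at most $2^{5/2}$. The resulting set $\mathcal K$ satisfies
$$
\sum_{k\in\mathcal K}b_k\rho_k=n^{-3/2}\sum_{k\in\mathcal K}2^{-k}N_k^{3/2}\ge C^{-1}\tau_Gn^{-3/2}-Cp_G/n\ge10\Delta,
$$
provided that the constant $c$ in the theorem is small. For $k\in\mathcal K$ we also have $\rho_k\le2p_G/(n\sqrt{b_*})\le\Delta/2$.

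Choose $\alpha\in(0,1]$ with $\alpha\sum_{k\in\mathcal K}b_k\rho_k=10\Delta$. Fix a smooth $\sigma$ supported in $(-1,1)$ with $|\sigma|\le1$, $\sigma(0)=0$ and $\sigma'(0)=1$. Put
$$
s_k(t)=\alpha b_k\rho_k^2\sum_{i\in\mathbb Z}\sigma\big((t-i\Delta)/\rho_k\big).
$$
The summands have disjoint supports, and $\sum_k|s_k|\le5\Delta^2$. So (3.2) holds with $H=1$ and the model is regular. At every $t\in\Delta\mathbb Z$ we have $s_k(t)=0$ and $s_k'(t)=\alpha b_k\rho_k$.

Work on the event of Lemma 3.5(iii). Take $t\in\Delta\mathbb Z$ with $\Delta\le t-\hat\theta_1<2\Delta$. On the hyperplane $\theta_1=t$ the term $U$ vanishes. By (3.3), the maximum of $L_G$ on this hyperplane is attained at $\theta^\sharp=(t,\hat\theta_2,\dots,\hat\theta_p)$. At this point
$$
n^{-1}\partial_1L_G(\theta^\sharp)=-\frac{t-\hat\theta_1}{\lambda_1}+\sum_k\alpha b_k\rho_kw_k(t)\ge-4\Delta+5\Delta>0.
$$
Since $U$ is bounded, $L_G$ attains its maximum over the half-space $\theta_1\ge t$ at some $\theta^\circ$. The last display shows that $\theta^\circ$ is not on the boundary. It is therefore a local maximum in $\mathbb R^p$, and
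$$
(D_G\theta^\circ-\xi_G)_1=\sqrt{n/\lambda_1}\,(\theta_1^\circ-\hat\theta_1)\ge\delta.
$$
Finally, $L_G(\theta^\circ)\ge L_G(\theta^\sharp)$ and (3.3) give
$$
\|\theta^\circ-\hat\theta\|_\Lambda^2\le8\Delta^2+2U(\theta^\circ)\le28\Delta^2.
$$
Hence $\|D_G\theta^\circ-\xi_G\|\le6\delta$. ∎

*Proof of Theorem 3.1(b).* A prime now denotes a vector with its first coordinate removed. Take $P_\theta=\mathcal N(\mu(\theta),I_p)$ with
$$
\mu(\theta)=\big(\theta_1-\|\theta'\|^2,\ (1+\theta_1)\theta'\big),\qquad\|\mu(\theta)\|^2=\|\theta\|^2(1+\|\theta'\|^2).
$$
Up to terms free of $\theta$, we have $\zeta_1=Y_1^\top\mu(\theta)$ and $\mathbb E\ell(Y_1,\theta)=-\|\mu(\theta)\|^2/2$. The second derivatives of $\zeta_1$ in unit directions are centered normal with bounded variance. The formula for $\|\mu\|^2$ gives $(\mathcal L_0)$ and $(\mathcal L)$. So the model is regular.

Let $u=D_G\tilde\theta_G$ and $\xi=\xi_G$. Use Theorem 2.2 with $x=2$, and Chebyshev's inequality for $\|\xi\|^2$ and $\|\xi'\|^2$, whose variances are at most $2p_G$. For $C\le p_G\le cn$, with probability at least $1/2$,
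$$
\|u-\xi\|\le Cp_G/\sqrt n,\qquad p_G/2\le\|\xi'\|^2\le\|\xi\|^2\le2p_G.
$$
Then $\|u\|\le C\sqrt{p_G}\le\eta\sqrt n$, and $\theta=\tilde\theta_G$ is an interior point of $\Theta$. The equation $\partial_1L_G(\theta)=0$ reads
$$
\theta_1/\lambda_1-\bar Y_1=\theta'^\top\bar Y'-\theta_1\|\theta'\|^2.
$$
Multiplying by $\sqrt{n\lambda_1}$, we obtain
$$
u_1-\xi_1\ge\sqrt{\lambda_1/n}\,\big(u'^\top\xi'-\|u\|^3/\sqrt n\big)\ge\sqrt{\lambda_1/n}\;p_G\big(1/2-C\sqrt{p_G/n}\big).
$$
This is at least $p_G/(4\sqrt n)$ when $p_G/n$ is small. ∎

*Proof of Theorem 3.4.* Let $N=2^k$ be large and $p=N+1$. Take $\lambda_1=1$ and $\lambda_2=\dots=\lambda_p=1/N$, so that $p_G=2$. With $\mathcal K=\{k\}$ we have $b=N/n$ and $\rho=1/(n\sqrt b)$.

Let $s_k$ be a fixed smooth function with values in $[0,1]$ which equals one at $1/2$ and vanishes outside $(1/4,3/4)$. Then (3.2) holds with $H=n^2$, since $Hb\rho^2=1$. For large $N$ the bound in Lemma 3.5(i) is below $1/2$. So all conditions other than $(E_2)$ hold.

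The bound in Lemma 3.5(ii) is at most $Cn^2q\,e^{-cb/q}$, with a smaller $c$. Choose $N$ so large that $n^2e^{-c\sqrt b}\le1$ and $n^2\le\omega(\sqrt b)$. Considering $q\le\sqrt b$ and $q>\sqrt b$ separately, we get the bound $Cq\,\omega(q)$.

With probability at least $1-3e^{-n/8}$, the event of Lemma 3.5(iii) occurs and $|\bar Y_1|<1/2$. The point $\theta^\sharp=(1/2,\hat\theta_2,\dots,\hat\theta_p)$ then has norm at most $1/2+2\rho\le1$, and
$$
-\tfrac12\|\theta^\sharp-\hat\theta\|_\Lambda^2+U(\theta^\sharp)\ge-\tfrac12(1/2-\bar Y_1)^2+\tfrac12>0.
$$
At any point with $\theta_1\le1/4$ the term $U$ vanishes, and the same expression is nonpositive. By (3.3), no such point is a maximizer. ∎

## Appendix A. Deviation bounds for twice differentiable random processes

### A.1 Second-order chaining on an ellipsoid

Let $\Lambda=A^2=\operatorname{diag}(\lambda_j)$ with $1\ge\lambda_1\ge\dots\ge\lambda_p>0$, and let $\mathcal E(r)=\{Au:\|u\|\le r\}$. Let $f$ be a random function, twice continuously differentiable near $\mathcal E(r)$, with $f(0)=0$ and $\nabla f(0)=0$. Recall that $m(q)=\sqrt{q/n}+q/n$. We assume
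$$
|a^\top\nabla^2f(v)\,b|_q\le\nu_1m(q)\|a\|\,\|b\|,\qquad q\ge2,\quad v\in\mathcal E(r),\quad a,b\in\mathbb R^p.\tag{A.1}
$$
Constants in this appendix depend only on $\nu_1$.

Fix an integer $d\ge\max(2,\operatorname{tr}\Lambda)$ and put $d_l=2^ld$. Split $\{1,\dots,p\}$ into the blocks $I_0=\{j\le d\}$ and $I_l=\{d_{l-1}<j\le d_l\}$, $l\ge1$. Write $v_{(l)}$ for the restriction of $v$ to $I_l$. Let $\bar\lambda_0=1$, and for $l\ge1$ let $\bar\lambda_l$ be the largest eigenvalue in $I_l$, or zero if $I_l$ is empty. Define
$$
S(v)=\sum_ld_l\|v_{(l)}\|,\qquad Q=\sum_ld_l^{3/2}\bar\lambda_l.
$$
Suppose that $l\ge1$ and $I_l$ is not empty. Then $\bar\lambda_l\le\lambda_j$ on $I_{l-1}$, $|I_{l-1}|\ge d_l/4$, and $\sum_{j\in I_{l-1}}\sqrt j\ge d_l^{3/2}/8$. Therefore
$$
\sum_ld_l\bar\lambda_l\le5d,\qquad d^{3/2}\le Q\le d^{3/2}+8\sum_j\sqrt j\,\lambda_j.\tag{A.2}
$$

**Theorem A.1.** *Under (A.1), with probability at least $1-e^{-2d}$,*
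$$
\sup_{v\in\mathcal E(r)}|f(v)|\le Cr^2\big(\sqrt{d/n}+d/n\big).\tag{A.3}
$$
*Suppose also that $r^2=d\le n$, and put $\diamondsuit=d/\sqrt n$. On the same event, all $v=Au$ and $v'=Au'$ in $\mathcal E(r)$ satisfy*
$$
|f(v)-f(v')|\le C\diamondsuit\,(\|u-u'\|+\diamondsuit),\tag{A.4}
$$
$$
\|A\nabla f(v)\|\le C\{\diamondsuit+S(v)/n\},\tag{A.5}
$$
$$
S(\Lambda\nabla f(v))\le C\{Q+(d/n)S(v)\}.\tag{A.6}
$$

**Remark A.1.** The order in (A.3) is known for sample covariances, sums of positive random matrices and product processes; see Koltchinskii and Lounici (2017), Zhivotovskiy (2024) and Mendelson (2016). Here $f$ need not be quadratic or have any product structure. The additive term $\diamondsuit^2$ in (A.4) allows low but steep ripples. They hardly move the maximizer, but they can create distant roots.

### A.2 A bound for the norm of a random vector

Let $P_k$ be the projector on the blocks $I_0,\dots,I_k$, and define
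$$
\mathcal N_k(y)=\|P_ky\|+\sqrt{d_k/d}\,\|(I-P_k)Ay\|+\frac{S(\Lambda y)}{d+Q/\sqrt{d_k}}.
$$
Note that $\|Ay\|\le\mathcal N_k(y)$. The next lemma uses the standard comparison of weak and strong moments by Gaussian averaging. Latała and Nayar (2019) treat general norms.

**Lemma A.2.** *For every random vector $y$ and every $k\ge0$,*
$$
|\mathcal N_k(y)|_{d_k}\le C\sup_{\|a\|=1}|a^\top y|_{d_k}.\tag{A.7}
$$
*In particular, if $|a^\top Z|_d\le\nu_1\sqrt d\,\|a\|$ for all $a$, then with probability at least $1-e^{-2d}$,*
$$
\|AZ\|\le C\sqrt d,\qquad S(\Lambda Z)\le CQ.\tag{A.8}
$$

*Proof.* Put $q=d_k$ and denote the supremum in (A.7) by $\sigma$. Let $g$ be a standard normal vector independent of $y$, and let $R$ be a matrix. Conditioning first on $y$ and then on $g$ gives
$$
c\sqrt q\,\big|\|Ry\|\big|_q\le|g^\top Ry|_q\le\sigma\,\big|\|R^\top g\|\big|_q\le C\sigma\,(\|R\|_F+\sqrt q\,\|R\|_{\rm op}).
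$$
We apply this to the three terms of $\mathcal N_k$.

For $R=P_k$ we have $\|R\|_F^2\le d_k$. For $R=(I-P_k)A$ we have $\|R\|_F^2\le d$ and $\|R\|_{\rm op}^2\le d/d_k$, because $j\lambda_j\le d$. For the last term, treat each block of $\Lambda$ separately. By the Minkowski inequality and (A.2),
$$
|S(\Lambda y)|_q\le C\sigma\sum_ld_l\bar\lambda_l\big(\sqrt{d_l/d_k}+1\big)\le C\sigma\,(Q/\sqrt{d_k}+d).
$$
This proves (A.7). The bound (A.8) follows from the case $k=0$, Markov's inequality and $d^{3/2}\le Q$. ∎

### A.3 Proof of Theorem A.1

The function $(d/r^2)f(rv/\sqrt d)$ satisfies (A.1) on $\mathcal E(\sqrt d)$. So we may assume $r^2=d$.

*Step 1: nets.* For $v=Au\in\mathcal E(r)$, let $t_l$ be the smallest of the numbers $r,r/8,\dots,r/8^l$ which is at least $\|v_{(l)}\|$. Then
$$
\|v_{(l)}\|\le t_l\le8\|v_{(l)}\|+r8^{-l}.
$$
Define $\pi_kv$ as follows. In each block $l\le k$, round every coordinate toward zero to a multiple of $8^{l-k-1}t_l/\sqrt{d_l}$. Set the other blocks to zero. Put $\pi_{-1}v=0$. Rounding toward zero ensures that $\pi_kv\in\mathcal E(r)$.

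By a volume comparison, $\mathbb Z^{d_l}$ has at most $(7R)^{d_l}$ points of norm at most $R\sqrt{d_l}$ when $R\ge1$. So the logarithm of the number of possible values of $\pi_kv$ is at most
$$
\sum_{l\le k}\big\{\log(l+1)+d_l\log(7\cdot8^{k+1-l})\big\}\le Cd_k.
$$
Hence $\mathcal M_k=\{\pi_iv:\ v\in\mathcal E(r),\ -1\le i\le k\}$ satisfies $\log|\mathcal M_k|\le Cd_k$.

Put
$$
\epsilon_k=\epsilon_k(v)=\sum_{l<k}8^{l-k}t_l+\sum_{l\ge k}t_l.
$$
This sequence decreases to zero, and $\epsilon_k$ bounds both $\|v-\pi_{k-1}v\|$ and $\|v-\pi_kv\|$. Summing geometric series gives, for $\alpha\in\{1/2,1\}$,
$$
\sum_kd_k^\alpha\epsilon_k\le C\sum_ld_l^\alpha t_l\le C\sum_ld_l^\alpha\|v_{(l)}\|+Cd^\alpha r.
$$
By the Cauchy–Schwarz inequality and (A.2),
$$
\sum_l\sqrt{d_l}\,\|v_{(l)}\|\le\sum_l\sqrt{d_l\bar\lambda_l}\,\|u_{(l)}\|\le\sqrt5\,d.\tag{A.9}
$$
Therefore
$$
\sum_k\sqrt{d_k}\,\epsilon_k\le Cd,\qquad\sum_kd_k\epsilon_k\le C\{S(v)+d^{3/2}\}.\tag{A.10}
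$$

*Step 2: the event.* Write $T(v,w)=f(v)-f(w)-\nabla f(w)^\top(v-w)$. Fix $w,w'\in\mathcal M_k$. Integrate (A.1) along the segment between them, and use the Minkowski inequality and (A.7). This shows that the inequalities
$$
\begin{aligned}
\mathcal N_k\big(\nabla f(w)-\nabla f(w')\big)&\le Cm(d_k)\|w-w'\|,\\
|T(w,w')|&\le Cm(d_k)\|w-w'\|^2
\end{aligned}\tag{A.11}
$$
hold with the left-hand sides replaced by their $L_{d_k}$ norms.

Markov's inequality gives $\mathbb P(|X|>e^K|X|_q)\le e^{-Kq}$. Take $q=d_k$ and a large constant $K$, and sum over all pairs and all $k$. Then (A.11) holds, with a larger $C$, for all $k$ and all $w,w'\in\mathcal M_k$ with probability at least $1-e^{-2d}$.

The rest of the proof is deterministic. Put $y_k=\nabla f(\pi_kv)-\nabla f(\pi_{k-1}v)$, so that $\mathcal N_k(y_k)\le Cm(d_k)\epsilon_k$.

*Step 3: chaining the tangent planes.* We have the identity
$$
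T(v,\pi_{i-1}v)-T(v,\pi_iv)=T(\pi_iv,\pi_{i-1}v)+y_i^\top(v-\pi_iv).
$$
Since $v-\pi_iv=P_i(v-\pi_iv)+(I-P_i)Au$ and $\|u\|\le\sqrt d$,
$$
|y_i^\top(v-\pi_iv)|\le\mathcal N_i(y_i)\big(\epsilon_i+d/\sqrt{d_i}\big).
$$
By (A.10), $\epsilon_i\le Cd/\sqrt{d_i}$. So the right-hand side of the identity is at most $Cm(d_i)\,\epsilon_i\,d/\sqrt{d_i}$ in absolute value.

Now $T(v,\pi_iv)\to0$ as $i\to\infty$, and $m(q)/q$ is decreasing. Summation over $i\ge k$ yields
$$
|T(v,\pi_{k-1}v)|\le Cd\,\frac{m(d_k)}{d_k}\sum_{i\ge k}\sqrt{d_i}\,\epsilon_i\le Cd^2\,\frac{m(d_k)}{d_k}.\tag{A.12}
$$
For $k=0$ the left-hand side is $|f(v)|$. This proves (A.3).

*Step 4: the gradient.* From now on $d\le n$. We have $\nabla f(v)=\sum_ky_k$. By (A.10),
$$
\sum_km(d_k)\epsilon_k\le C\{\diamondsuit+S(v)/n\},\qquad\sum_k\frac{m(d_k)}{\sqrt{d_k}}\,\epsilon_k\le\frac{m(d)}d\sum_k\sqrt{d_k}\,\epsilon_k\le C.
$$
The first bound and $\|Ay_k\|\le\mathcal N_k(y_k)$ give (A.5). The two bounds together give
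$$
S(\Lambda\nabla f(v))\le C\sum_k\big(d+Q/\sqrt{d_k}\big)m(d_k)\epsilon_k\le C\{d\diamondsuit+(d/n)S(v)+Q\}.
$$
Since $d\diamondsuit\le d^{3/2}\le Q$, this is (A.6).

*Step 5: increments.* As in the chaining of quadratic processes (see Dirksen, 2015), we cut the chain where the entropy reaches $n$. Choose $k$ with $n\le d_k<2n$, and write $P=P_k$ and $\pi=\pi_k$.

By (A.12), $|T(v,\pi v)|\le C\diamondsuit^2$. The same bound applies to $Pv\in\mathcal E(r)$, and $\pi(Pv)=\pi v$. Subtracting, we get
$$
\big|f(v)-f(Pv)-\nabla f(\pi v)^\top(I-P)v\big|\le C\diamondsuit^2.\tag{A.13}
$$

If $w\in\mathcal E(r)$ and $w=Pw$, then (A.9) gives $S(w)\le C\sqrt n\,d$. By (A.5), $\|A\nabla f(w)\|\le C\diamondsuit$ for all such $w$. Hence
$$
|f(Pv)-f(Pv')|+|\nabla f(\pi v)^\top(I-P)(v-v')|\le C\diamondsuit\|u-u'\|.
$$
Finally, $m(d_k)\le C$, and $\epsilon_k(v)+\epsilon_k(v')\le C\diamondsuit$ by (A.10). So (A.11) gives
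$$
\big|\{\nabla f(\pi v)-\nabla f(\pi v')\}^\top(I-P)Au'\big|\le\frac{Cd}{\sqrt{d_k}}\|\pi v-\pi v'\|\le C\diamondsuit\,(\|u-u'\|+\diamondsuit).
$$
The last two displays, together with (A.13) for $v$ and for $v'$, prove (A.4). ∎
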